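# On the Complexity of Superposition with Unbounded Fan-In

Claude

*Autonomous unpublished manuscript*

## Abstract

The superposition hypothesis holds that a neural network simulates a much larger, sparsely active one. Adler and Shavit showed that about $\sqrt m$ neurons are necessary and sufficient for $m$ pairwise ANDs. The neurons of a sparse network, however, combine many inputs, and splitting them into pairwise gates destroys sparsity.

We prove that the square-root law holds for every fan-in. Any layer of quantized ReLU neurons, threshold gates or small Boolean formulas, with $m$ wires and $m^{o(1)}$ active inputs, can be computed exactly by $m^{1/2+o(1)}$ ReLU neurons with weights in $\{-1,0,1\}$. The exponent is optimal, and layers can be chained.

We also prove, unconditionally, that this requires inhibition. On an explicit layer of ANDs, networks with nonnegative weights need $m^{1-o(1)}$ neurons, whatever their depth, precision and monotone activation functions. Without inhibition, the cost is set by the feature influence $I$: layers of ANDs take $(\sqrt m+I)\,m^{\pm o(1)}$ excitatory threshold neurons in the worst case. With inhibition and depth about $L$, we reduce this to $(\sqrt m+I/L)\,m^{o(1)}$.

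## 1 Introduction

Mechanistic interpretability describes a neural network in terms of features, of which there appear to be far more than neurons. Elhage et al. [8] explain this by *superposition*: the network we observe simulates a larger one, which has a neuron for each feature and activates few of them at a time. This raises a question of complexity. Which sparse networks can be simulated by a small one, and how small can it be?

Adler and Shavit [1] pose this question for arbitrary collections of Boolean formulas, and answer it for permutations and pairwise ANDs. For $m$ such gates, about $\sqrt m$ neurons suffice, and counting parameters shows that this is necessary when weights are short. Their extension to wider ANDs costs a factor exponential in the number $v$ of active inputs, so it saves neurons only when $v=O(\log m)$.

Fan-in is a substantive obstacle. A wide gate can be split into a tree of pairwise gates, but the intermediate features need not be sparse. A great many partial conjunctions can hold on an input where no full conjunction does. Results for sparse circuits of fan-in two therefore do not cover ordinary sparse networks.

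**Problem Formulation:** A *layer* $F$ is a list of gates on a Boolean input $y$, each of the form
$$f_j(y)=\psi_j\Big(\sum_i a_{ji}y_i \bmod 2^B\Big).$$
The $a_{ji}$ are $B$-bit integers, and $\psi_j$ is a Boolean formula of size at most $B$ in the bits of the sum. A nonzero $a_{ji}$ is a *wire*. The *fan-in* of a gate is its number of wires, and is unrestricted.

This form includes every formula of size at most $B$, by taking the weights to be distinct powers of two. It includes threshold gates and the output bits of integer-weight ReLU neurons, with $B$ polynomial in the weight length and $\log m$. A quantized activation is treated as a tuple of Boolean features.

We write $m$ for an upper bound on the numbers of inputs, gates and wires. An input is *admissible* if it has at most $v\le B$ ones. As in [1], the *feature influence* of an input is the number of gates that depend on it, and $I\le m$ bounds the influences. Logarithms are in base two. We assume $\log m\le B\le m$ and put
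$$\Gamma=2^{O(\sqrt{\log m\,\log B})}.$$
Thus $\Gamma=m^{o(1)}$ when $B=m^{o(1)}$, and $\Gamma$ absorbs factors $B^{O(1)}$.

Section 3.1 fixes a 0/1 matrix $C$ with $B^{O(1)}$ rows that does not depend on $F$. A network *computes $F$ in superposition* if it maps $Cy$ to $CF(y)$, exactly, for every admissible $y$.

**Our Results.** The table gives the number of neurons up to factors $m^{o(1)}$, for $B=m^{o(1)}$.

| Network | Gates | Neurons | Matching lower bound |
|---|---|---|---|
| ReLU, weights in $\{-1,0,1\}$ | any fan-in | $\sqrt m$ | counting, as in [1] |
| Same, depth $L\,B^{O(1)}$ | fan-in $\le B$ | $\sqrt m+I/L$ | conditional for $I/L$ |
| Threshold, weights in $\{0,1\}$ | ANDs of fan-in $\le B$ | $\sqrt m+I$ | unconditional |

**Lower Bounds:** We give an explicit layer of $m$ ANDs for which every network with nonnegative weights needs $m^{1-\varepsilon}$ neurons. Only polylogarithmically many inputs and at most one output are active. The bound allows any depth, arbitrary real weights and arbitrary nondecreasing activations. It is nearly the square of what parameter counting can give. The channel constructions of [1] are excitatory, apart from their cutoff gates, so channels alone cannot handle wide features.

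**Upper Bounds:** With inhibition, every layer can be computed in superposition by $\sqrt m\,\Gamma$ neurons. Inputs and outputs use the same code, so a sparse network with $\Delta$ layers takes $\Delta\sqrt m\,\Gamma$ neurons.

Earlier constructions keep interference small and then threshold it away. Ours lets interference be large and removes it exactly. It therefore works even when all of the computed features are active at once. It also shows that every Boolean formula of size $S$ on at most $S^c$ variables has a network with $O(S^{1-c})$ neurons, for an absolute constant $c>0$ (Appendix C).

### 1.1 Related Work

Besides [1], the closest work is that of Hänni, Mendel, Vaintrob and Chan [12]. They emulate fan-in-two circuits whose layers are all $v$-sparse, with width $\tilde O(m^{2/3}v^2)$. They also represent ANDs of higher fan-in, but there the choice of ANDs is held in a readout matrix with one row per feature. In our problem that choice must be stored in the network. Other recent work determines the dimension needed to read features [10] or gates [16] from a superposed vector. See [24] for a survey.

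Square-root savings are classical for truth tables [19] and known for memorization [28]. There the root is taken of the number of inputs to be handled, which for us is about $\binom mv$.

Our construction combines several known tools:

- Its graph comes from Behrend [6] and Ruzsa and Szemerédi [23], in a layered form like that of Hesse [14]. Related ideas extract independent products from matrix products [7, 29].
- Packing by Chinese remaindering is familiar from homomorphic encryption [25].
- We write formulas as matrix products in the manner of Valiant [27], and extract digits by folding [26].

Our lower bound uses Razborov's method of approximations [21] on a version of Andreev's polynomial function [5, 3]. We borrow Rossman's use of a random set to define approximators [22], and the passage to a spread subfamily from [4].

Lower bounds are known for monotone real gates of fan-in two [20, 11], for unbounded ANDs and ORs [15], and for monotone networks [18, 13]. Simulating $n$ neurons by gates of fan-in two costs about $n^2$ gates. That route cannot give more than about $\sqrt m$ here, which is exactly the saving at issue. Our new step is Lemma A.1, which handles an entire weighted sum as one gate.

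## 2 Modeling Neural Computation

A network on input $x$ is a sequence of $n$ neurons
$$z_u=\sigma_u\Big(b_u+\sum_i a_{ui}x_i+\sum_{u'<u}w_{uu'}z_{u'}\Big),$$
of which the last few are the outputs. A neuron may read all earlier ones, as through a residual stream. We count all neurons in all layers. The *depth* is the length of the longest path.

### 2.1 Lower Bound: Excitatory Networks

A network is *excitatory* if all $a_{ui},w_{uu'}\ge0$ and every $\sigma_u$ is nondecreasing. Biases are unrestricted. In the lower bound the network reads $y$ itself, so any nonnegative linear encoding of $y$ is free.

A network *detects* $F$ if its last neuron is strictly larger on every input with exactly one active output than on every input with none. Suppose an excitatory network produces a nonnegative code of $F(y)$ with no zero column, thresholded or not. Then it detects $F$ once we add a neuron that sums the code.

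### 2.2 Upper Bound: Ternary ReLU Networks

A network is *ternary* if every $\sigma_u$ is ReLU and all weights and biases lie in $\{-1,0,1\}$. Arithmetic is exact.

There are at most $3^{n(n+d+1)}$ ternary networks on $d$ inputs. Permutations alone give $m!$ different layers. The counting argument of [1] therefore gives $n+d=\Omega(\sqrt{m\log m})$.

## 3 Upper Bounds

**Theorem 3.1.** *Every layer can be computed in superposition by a ternary network with $\sqrt m\,\Gamma$ neurons.*

**Theorem 3.2.** *Let $F$ have fan-in at most $B$ and feature influence at most $I$. For every integer $L\ge1$, it can be computed in superposition by a ternary network with $(\sqrt m+I/L)\,\Gamma$ neurons and depth $L\,B^{O(1)}$.*

**Theorem 3.3.** *Let $F$ be a layer of ANDs with fan-in at most $B$ and feature influence at most $I$. There is an excitatory threshold network of constant depth, with 0/1 weights and $(\sqrt m+I)B^{O(1)}$ neurons, that maps the support of $Cy$ to the support of $CF(y)$ for every admissible $y$.*

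The proofs are in Appendix B. Here we define the code and explain the main construction.

### 3.1 Input encoding via residues

The code is a standard deterministic sketch [9]. Number the features from $1$ to $m$ and let $\beta=\lceil\log(m+1)\rceil$. The matrix $C$ has a row $(h,\rho,\alpha)$ for each $0\le h\le\beta$, each $\rho$ among the first $v\beta$ primes, and each residue $\alpha$ modulo $\rho$. This row has a one in column $i$ when $\lfloor i/2^h\rfloor\equiv\alpha\pmod\rho$.

**Lemma 3.4.** *For admissible $y$, the dyadic block $\{i:\lfloor i/2^h\rfloor=u\}$ contains an active input if and only if $(Cy)_{h,\rho,u\bmod\rho}\neq0$ for every $\rho$. A Boolean circuit of size $B^{O(1)}$ recovers the list of active inputs from the support of $Cy$.*

*Proof.* An occupied block passes every test. Two distinct integers in $[0,2^\beta)$ agree modulo fewer than $\beta$ primes. At most $v$ blocks of a given size are occupied, so an empty block fails some test. To recover the list, descend the tree of blocks, keeping the at most $v$ occupied blocks at each level. ∎

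### 3.2 A warm-up special case: counting wide ANDs

Suppose we want to count how many of $m=\tau^2$ ANDs hold, where each involves $D$ bits of a short input $x$. We could give each AND a chain of $D$ links, with each link passing a signal only when its bit is one. We will instead let the chains share neurons.

Take a set $T$ of $\tau$ integer points on a sphere. Arrange the ANDs in an array indexed by $(a,t)\in T^2$. The chain for $(a,t)$ runs through the grid points
$$a+t,\quad a+2t,\quad\dots,\quad a+(D+1)t.$$
The grid needs only about $\tau$ points per step, yet each link belongs to a single chain. Let $A(x)$ be the linear map from the first step to the last.

Signals now leak from one chain to another. But suppose we inject a signal $\mathbf u_a$ at the starts of the chains in row $a$, and read with $\mathbf u'_a$ at the ends of the same chains. Every route that is counted satisfies
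$$t_0+t_1+\dots+t_D=(D+1)t'$$
with all points in $T$. A point on a sphere is not an average of other points on it, so the route follows one chain. Hence $\mathbf u_a'^{\top}A(x)\mathbf u_a$ is exactly the number of true ANDs in row $a$.

Different rows still interfere, and one pass per row would again cost $m$ neurons. So give each row its own prime $p_a>\tau$. Choose an integer $E_a$ that is $1$ modulo $p_a$ and $0$ modulo the other primes. A single pass computes
$$Y=\Big(\sum_aE_a\mathbf u'_a\Big)^{\!\top}A(x)\Big(\sum_aE_a\mathbf u_a\Big).$$
Modulo $p_a$, every term vanishes except the count for row $a$. The integer $Y$ has only about $\tau$ bits, so about $\tau$ further neurons recover all the counts.

### 3.3 High level outline of main algorithm

For a general layer we proceed as follows.

- Decode the list of active inputs and hash each entry.
- Sort the gates into classes by fan-in. A gate of fan-in about $s$ keeps its weights in a hash table arranged as a $\sqrt s\times\sqrt s$ matrix.
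- Express that gate as a short product of matrices of width about $\sqrt s$. This product replaces the chain.
- Run the $O(m/s)$ gates of the class together, using about $\sqrt{m/s}\cdot\sqrt s=\sqrt m$ neurons.
- Add the resulting counts to form each coordinate of $CF(y)$.

## 4 Lower Bounds

Let $q$ be prime, and let $t\ge2$ and $2t\le r\le q$. The layer $\mathrm{POLY}(q,t,r)$ has an input $y_{\alpha,\gamma}$ for each $\alpha\in\{1,\dots,r\}$ and $\gamma\in\mathbb F_q$. For each polynomial $P$ over $\mathbb F_q$ of degree less than $t$, it has the gate $\bigwedge_\alpha y_{\alpha,P(\alpha)}$. There are $M=q^t$ gates.

**Theorem 4.1.** *Every excitatory network that detects $\mathrm{POLY}(q,t,r)$ has at least*
$$M\cdot(2M)^{-2t/(r-t)}\cdot(640\,t\log M)^{-2t}$$
*neurons.*

For fixed $t$ and constant fan-in $r=t^2+t$, this is already $M^{1-2/t-o(1)}$. With logarithmic fan-in, polylogarithmically many inputs suffice.

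**Corollary 4.2.** *For every $\varepsilon>0$ there is a $c$ with the following property. For all large $I$, some layer of ANDs with at most $I$ wires and at most $\log^cI$ inputs cannot be detected by fewer than $I^{1-\varepsilon}$ excitatory neurons.*

**Corollary 4.3.** *Let $v=B=m^{o(1)}$ grow faster than every power of $\log m$, and let $1\le I\le m$. In the worst case, the task of Theorem 3.3 takes $(\sqrt m+I)\,m^{\pm o(1)}$ excitatory threshold neurons with 0/1 weights, at any depth.*

Thus feature influence is essentially free up to $\sqrt m$. Beyond that point, an excitatory network pays about one neuron per unit of influence.

The next statement adapts an observation of Williams reported in [1]. It gives evidence that the depth in Theorem 3.2 is needed.

**Proposition 4.4.** *Fix $\varepsilon>0$. Suppose a polynomial-time algorithm converts any $m$ ANDs on at most $\log^2m$ inputs into a ternary network for their sum, with $n$ neurons and depth $L$ satisfying $nL\le m^{1-\varepsilon}$. Then for some $\delta>0$, Orthogonal Vectors on $R$ vectors of dimension $O(\log R)$ can be solved in time $O(R^{2-\delta})$.*

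All four statements are proved in Appendix A.

## 5 Limitations

Our upper bounds with inhibition use skip connections, and for high influence they use large depth and long activations. In Theorem 3.1, both the depth and the number of bits per activation can be about $\sqrt m$. We make no claim that training finds these networks or that they tolerate noise. The overhead $\Gamma$ is useful only while $B$ is at most a small power of $m$.

The excitatory lower bound does not cover signed input codes. We have no unconditional proof that the term $I/L$ is necessary. Proposition 4.4 is only an implication, and related fine-grained hypotheses have recently been refuted [2]. No other result here depends on such a hypothesis.

# Appendix

## A Full Proofs of Lower Bounds

Identify an input of $\mathrm{POLY}(q,t,r)$ with a subset of a ground set of size $d=rq\le q^2\le M$. A *term* is the set of $r$ inputs of one gate. A set is *small* if it has fewer than $t$ points. Two distinct terms have a small intersection, and there are at most $d^t\le M^2$ small sets.

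Call a real function $h$ on sets *local* if
$$h(Y)=\max\{h(T):T\subseteq Y,\ T\text{ small}\}\quad\text{for all }Y.$$
A local function is monotone and takes at most $M^2$ values. Each input variable is local, since $t\ge2$. Set
$$p=(2M)^{-1/(r-t)},\qquad \epsilon=\frac1{8M^4},\qquad \ell=\lceil\log(24M^7)\rceil,\qquad \rho=\frac p\ell,\qquad \kappa=\frac{64t}\rho.$$
Since $M\ge16$, we have $\ell\le10\log M$. Let $X$ contain each point independently with probability $p$.

### A.1 Weighted sums of local functions

**Lemma A.1.** *Let $H$ be a nonnegative combination of at most $2M$ local functions. Let $e$ be uniform on a nonempty family $\mathcal D$ of sets that all contain $T$. Suppose that $\Pr[A\subseteq e]\le\kappa^{-|A|}$ for every small $A$ disjoint from $T$. Then*
$$\Pr\Big[H(X\cup T)<\min_{e\in\mathcal D}H(e)\Big]\le\epsilon.$$

*Proof.* Decompose each local function into the indicators of its upper level sets. This gives
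$$H=H(\emptyset)+\sum_jc_jf_j,$$
where $c_j>0$ and the $f_j$ are at most $2M^3$ Boolean local functions. Whenever $f_j(e)=1$, fix a small set $A_{j,e}\subseteq e\setminus T$ with $f_j(A_{j,e}\cup T)=1$.

Let $Z$ contain each point independently with probability $\rho$, and put
$$\chi_{j,e}=\rho^{-|A_{j,e}|}\,\mathbf 1[A_{j,e}\subseteq Z].$$
Then $\mathbb E\chi_{j,e}=1$, and $\chi_{j,e}>0$ implies $f_j(Z\cup T)=1$. Moreover,
$$\mathbb E[\chi_{j,e}\chi_{j',e'}]=\rho^{-|A_{j,e}\cap A_{j',e'}|}\le1+\Delta_{j,e}(e'),\qquad \Delta_{j,e}(e'):=\rho^{-|A_{j,e}\cap e'|}-1. \tag{1}$$
The hypothesis on $\mathcal D$ gives
$$\mathbb E_{e'}\Delta_{j,e}(e')\le\sum_{\emptyset\ne A\subseteq A_{j,e}}(\rho\kappa)^{-|A|}\le\Big(1+\frac1{64t}\Big)^t-1\le\eta:=\frac1{32}. \tag{2}$$
Let $\pi_j=\Pr_e[f_j(e)=1]$. Call $j$ *heavy* if $\pi_j\ge\eta$, and *light* otherwise.

*Heavy indices.* The variable $\mathbb E_e[f_j(e)\chi_{j,e}]$ has mean $\pi_j$. By (1) and (2), its second moment is at most $\pi_j(\pi_j+\eta)\le2\pi_j^2$. It is therefore positive with probability at least $1/2$, so
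$$\Pr[f_j(Z\cup T)=1]\ge\tfrac12. \tag{3}$$

*Light indices.* Put
$$R=\sum_{j\text{ light}}c_jf_j,\qquad \theta=\min_{e\in\mathcal D}H(e)-H(\emptyset)-\sum_{j\text{ heavy}}c_j.$$
Then $R(e)\ge\theta$ for every $e\in\mathcal D$. We claim that
$$\Pr[R(Z\cup T)\ge\theta]\ge\tfrac12. \tag{4}$$
We may assume $\theta>0$. For light $j$, let $\gamma_j(e)=c_jf_j(e)/R(e)$. These numbers sum to one, and $\gamma_j(e)\le c_jf_j(e)/\theta$. Define $V_j=\mathbb E_e[\gamma_j(e)\chi_{j,e}]$ and $V=\sum_jV_j$. By (1) and (2),
$$\mathbb EV=1,\qquad \mathbb EV^2\le1+\eta,\qquad \mathbb EV_j^2\le\mathbb E_e[\gamma_j(e)]\cdot\frac{c_j}\theta(\pi_j+\eta).$$

Since $V_j=0$ unless $f_j(Z\cup T)=1$, the Cauchy–Schwarz inequality gives
$$V^2\le R(Z\cup T)\sum_jV_j^2/c_j.$$
Let $\mathcal B$ be the event $R(Z\cup T)<\theta$. Using $\pi_j<\eta$, we get $\mathbb E[V^2\mathbf 1_{\mathcal B}]\le2\eta=1/16$, and hence $\mathbb E[V\mathbf 1_{\mathcal B}]\le1/4$. It follows that
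$$\tfrac9{16}\le\big(\mathbb E[V\mathbf 1_{\mathcal B^c}]\big)^2\le\tfrac{33}{32}\Pr[\mathcal B^c],$$
which proves (4).

*Amplification.* The events in (3) and (4) are increasing in $Z$, and there are at most $3M^3$ of them. We can couple $X$ so that it contains $\ell$ independent copies of $Z$. All the events then hold for $X$, except with probability at most $3M^32^{-\ell}\le\epsilon$. Together they give $H(X\cup T)\ge\min_eH(e)$. ∎

### A.2 Proof of Theorem 4.1

Since $\kappa\le640\,t\log M/p$, it suffices to show that $n\ge M/\kappa^{2t}$. Suppose not. In particular, $n\le M$.

We replace the neurons, in order, by local functions $\tilde z_u$. Put
$$H_u=\sum_ia_{ui}y_i+\sum_{u'<u}w_{uu'}\tilde z_{u'},\qquad g_u=\sigma_u(b_u+H_u).$$
For small $T$, let $\lambda_u(T)$ be the largest $\theta$ with $\Pr[g_u(X\cup T)<\theta]\le\epsilon$. Define
$$\tilde z_u(Y)=\max\{\lambda_u(T):T\subseteq Y,\ T\text{ small}\}.$$

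**Claim A.2.** *For each $u$, at most $\kappa^{2t}$ terms $e$ satisfy $\tilde z_u(e)<g_u(e)$.*

*Proof.* Let $\mathcal E$ be the family of such terms, and suppose $|\mathcal E|>\kappa^{2t}$. Write $\mathcal E_T$ for the members that contain $T$. Among sets $T$ of size at most $2t$, choose one maximizing $\kappa^{|T|}|\mathcal E_T|$.

The maximum exceeds $\kappa^{2t}$, as $T=\emptyset$ shows. A set of $t$ or more points lies in at most one term, so $T$ is small. By maximality, $|\mathcal E_{T\cup A}|\le\kappa^{-|A|}|\mathcal E_T|$ for every small $A$ disjoint from $T$.

Let $e^*$ minimize $H_u$ on $\mathcal E_T$. Lemma A.1 and the monotonicity of $\sigma_u$ give $\Pr[g_u(X\cup T)<g_u(e^*)]\le\epsilon$. Hence $\tilde z_u(e^*)\ge\lambda_u(T)\ge g_u(e^*)$, contradicting $e^*\in\mathcal E$. ∎

Since $n\kappa^{2t}<M$, some term $e$ has $\tilde z_u(e)\ge g_u(e)$ for every $u$. By induction, $\tilde z_u(e)\ge z_u(e)$ for every $u$. So some small $T\subseteq e$ has $\lambda_n(T)\ge z_n(e)$. Now consider three events.

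- The set $X$ contains $T$ with probability at least $p^t$.
- It contains a term with probability at most $Mp^r=p^t/2$.
- If $\tilde z_u(X)>g_u(X)$, then $g_u(X\cup T')<\lambda_u(T')$ for some small $T'$. This happens for some $u$ with probability at most $nM^2\epsilon\le1/(8M)\le p^t/4$, where we used $t\le r-t$.

Therefore some $X$ contains $T$, contains no term, and has $\tilde z_u(X)\le g_u(X)$ for every $u$. By induction, $\tilde z_u(X)\le z_u(X)$ for every $u$. Then
$$z_n(X)\ge\tilde z_n(X)\ge\lambda_n(T)\ge z_n(e).$$
But $e$ activates exactly one output and $X$ activates none. This contradicts detection. ∎

### A.3 Consequences for feature influence

*Proof of Corollary 4.2.* Assume $\varepsilon<1$. Put
$$a=\lceil5/\varepsilon\rceil,\qquad t=\Big\lfloor\frac{\log I}{a\log\log I}\Big\rfloor,\qquad r=\lceil\log I\rceil,$$
and choose a prime $q\in[I^{1/t}/4,\,I^{1/t}/2]$. For large $I$ we have $2t\le r\le q$. The layer has $rq\le\log^{a+2}I$ inputs and $rM\le r2^{-t}I\le I$ wires.

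We also have $M\ge4^{-t}I$, $(2M)^{2t/(r-t)}=2^{O(t)}$, and $(640\,t\log M)^{2t}\le(\log I)^{4t}\le I^{4/a}$. Theorem 4.1 gives $I^{1-4/a-o(1)}\ge I^{1-\varepsilon}$. ∎

*Proof of Corollary 4.3.* The upper bound is Theorem 3.3. There are $2^{O(n(n+d))}$ such networks on $d$ inputs, so permutations require $\Omega(\sqrt m)-B^{O(1)}$ neurons.

For $I\ge\sqrt m$, apply Corollary 4.2 with any fixed $\varepsilon$. Every input of that layer is admissible once $m$ is large. Forming the support of $Cy$ and summing the outputs adds only $B^{O(1)}$ excitatory neurons. ∎

### A.4 Depth and Orthogonal Vectors

*Proof of Proposition 4.4.* By [17], there is a $K$ such that an $n\times n$ matrix can be multiplied by an $n\times n^K$ matrix with a recursive bilinear algorithm using $O(n^{K+1+\varepsilon/2})$ operations. Take $m=R^\gamma$, with $\gamma\le1/K$ small enough that one conversion takes time $O(R)$.

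Split the first list into groups of $m$ vectors. Orthogonality to a fixed vector is an AND of complemented coordinates. So each group yields a network that counts orthogonal partners.

We evaluate it on all $R$ vectors of the second list at once. Evaluate the first half of the neurons recursively, find their contribution to the second half by a matrix product, and then recurse on the second half. This takes $\tilde O(Rn^{1+\varepsilon/2})$ operations on numbers of $O(L\log R)$ bits. The total time over all groups is $\tilde O(R^2m^{-\varepsilon/2})$. ∎

## B Further details and correctness of our constructions

### B.1 Arithmetic with ternary weights

We store a signed integer as its positive and negative parts. A combination of stored integers with coefficients in $\{-1,0,1\}$ then costs two neurons. A doubling or a Boolean gate costs $O(1)$ neurons.

**Lemma B.1.** *Ternary networks can perform the following operations.*

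1. *After $O(H)$ neurons of preparation, each multiple $cz$ of a stored integer $z$, with a fixed integer $0\le c\le2^H$, costs $O(1)$ neurons.*
2. *One sum $\sum_gc_gz_g$ with fixed integers $0\le c_g\le2^H$ costs $O(H)$ neurons, however many terms it has.*
3. *Given $\Lambda$, $\Lambda s$ and $z$, where $s\in\{0,1\}$ and $|z|\le\Lambda$, the product $sz$ costs two neurons.*
4. *The binary digits of an integer $0\le Y<2^H$ cost $O(H)$ neurons.*

*Proof.* For (1), prepare $z,2z,\dots,2^Hz$ and add a subset. For (2), apply Horner's rule to the binary digits of the $c_g$. For (3), use
$$sz=\mathrm{ReLU}(z-\Lambda+\Lambda s)-\mathrm{ReLU}(-z-\Lambda+\Lambda s).$$

For (4), first prepare the powers of two. If $0\le Y<2^h$, its top bit is $\mathrm{ReLU}(Y-2^{h-1}+1)-\mathrm{ReLU}(Y-2^{h-1})$. The folded value $Y-\mathrm{ReLU}(2Y-2^h+1)$ consists of the lower $h-1$ bits of $Y$, complemented if the top bit is one. Repeat on the folded value. The prefix parities of the successive top bits are the digits of $Y$. ∎

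### B.2 Gates as matrix products

A *matrix program* of width $\omega$ and length $D$ on $x\in\{0,1\}^d$ computes
$$e_1^\top P_D(x)\cdots P_1(x)\,e_1,\qquad P_\ell(x)=P_{\ell,0}+\sum_{i=1}^dx_iP_{\ell,i},$$
where each $P_{\ell,i}\in\{-1,0,1\}^{\omega\times\omega}$. Width and length can be increased by padding. A variable or a Boolean constant has width and length one.

**Lemma B.2.**

1. *If the leaves of a formula of size $S$ are Boolean functions with programs of width $\omega$ and length $D$, then the formula has a program of width $\omega+O(S)$ and length $O(SD)$.*
2. *Every Boolean function of $2\mu$ input bits has a program of width $2^\mu$ and length $2\mu+1$.*

*Proof.* (1) For an AND, concatenate the two programs with the projection $e_1e_1^\top$ between them. For a NOT, copy the initial value into a new coordinate, carry it along unchanged, and subtract the program's result from it. This adds one to the width and two to the length. An OR reduces to these operations.

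(2) Write the function as $\phi(\xi,\zeta)$ with $\xi,\zeta\in\{0,1\}^\mu$. Index the coordinates by $\{0,1\}^\mu$, with $0^\mu$ first. Let $\Pi_h$ flip bit $h$ of the index. The matrices $\mathrm{Id}+\xi_h(\Pi_h-\mathrm{Id})$ carry $e_1$ to $e_\xi$. Next apply the constant matrix whose $(\zeta',\xi')$ entry is $\phi(\xi',\zeta')$. Finally, flip according to $\zeta$, which brings $\phi(\xi,\zeta)$ to the first coordinate. ∎

### B.3 Running many programs on shared neurons

Let $\tau,D\ge2$. Consider Boolean functions of $x\in\{0,1\}^d$, each with a matrix program of width $\omega$ and length $D$. We arrange them as follows.

- The functions occupy distinct cells of a $\tau\times\tau$ array.
- They are partitioned into $K$ nonempty *groups*, each contained in one row.
- Each group $g$ has a *color* $c(g)$, and $J$ colors are used.
- Each group has a *switch* $s_g(x)\in\{0,1\}$. The switches are computed by a ternary network with $n_0$ neurons and depth $L_0$.

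**Theorem B.3.** *Put $\lambda=\log(\tau\omega dD)$. There is a ternary network with*
$$\tau\omega d\,D^{O(1)}2^{O(\sqrt{\log\tau\log D})}+O\big(n_0+K+(J+D)d\lambda^2\big)$$
*neurons and depth $O(L_0+(J+D)\lambda+\lambda^2)$ that behaves as follows. Whenever at most one group of each color is switched on, it outputs for each color the sum of the functions in that group, or zero if there is none.*

*Proof.* **The grid.** Let
$$r=2+\Big\lceil\sqrt{\log\tau/\log D}\Big\rceil,\qquad q=\big\lceil(r\tau)^{1/(r-2)}\big\rceil.$$
The squared norm takes at most $rq^2$ values on $\{0,\dots,q-1\}^r$. So this cube contains a set $T$ of $\tau$ points of equal norm. Label both the rows and the columns of the array by $T$.

Let $G=\{0,\dots,(D+2)q-1\}^r$. It contains $a+\ell t$ for all $a,t\in T$ and $\ell\le D+1$, and
$$|G|\le(2D+4)^r(r\tau)^{1+2/(r-2)}\le\tau\,D^{O(1)}2^{O(\sqrt{\log\tau\log D})}.$$

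For $1\le\ell\le D$, define a matrix $A_\ell(x)$ with $\omega\times\omega$ blocks indexed by $G\times G$. For each occupied cell $(a,t)$, the block leading from $a+\ell t$ to $a+(\ell+1)t$ is the $\ell$th matrix of that cell's program. All other blocks are zero.

The two endpoints determine $t$ and then $a$, so no block is assigned twice. Hence $A_\ell(x)=A_{\ell,0}+\sum_ix_iA_{\ell,i}$ with ternary coefficient matrices. Put $A(x)=A_D(x)\cdots A_1(x)$.

**Interference within a group.** For a group $g$ occupying the columns $T_g$ of row $a$, put
$$\mathbf u_g=\sum_{t\in T_g}e_{a+t}\otimes e_1,\qquad \mathbf u'_g=\sum_{t\in T_g}e_{a+(D+1)t}\otimes e_1.$$
Expand $\mathbf u_g'^\top A(x)\mathbf u_g$ as a sum over routes in $G$. A contributing route starts at some $a+t_0$, takes steps $t_1,\dots,t_D\in T$, and ends at some $a+(D+1)t'$. Therefore $\sum_{\ell=0}^Dt_\ell=(D+1)t'$. Since all norms are equal,
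$$\sum_{\ell=0}^D\|t_\ell-t'\|^2=2(D+1)\|t'\|^2-2\Big\langle\sum_\ell t_\ell,\,t'\Big\rangle=0.$$
The route thus uses exactly the blocks of cell $(a,t')$. It follows that
$$\mathbf u_g'^\top A(x)\mathbf u_g=\sum_{f\in g}f(x)\in[0,\tau]. \tag{5}$$

**Interference between groups.** Let $p_1,\dots,p_J$ be the first $J$ primes above $\tau$. Since $J\le\tau^2$, each is at most $\tau^{O(1)}$. Let $Q$ be their product. Choose $E_c\in[0,Q)$ equal to $1$ modulo $p_c$ and $0$ modulo the other primes. Define
$$U=\sum_gs_gE_{c(g)}\mathbf u_g,\qquad Y=\sum_gE_{c(g)}\,s_g\,\mathbf u_g'^\top A(x)U.$$
If $g$ is the group of color $c$ that is on, then $Y\equiv\mathbf u_g'^\top A(x)\mathbf u_g\pmod{p_c}$. If no such group is on, then $Y\equiv0$. By (5), the required outputs are the residues $Y\bmod p_c$.

**The network.** Each row of $A_\ell(x)$ has absolute sum at most $\tau\omega(d+1)$. Let $\Lambda=2^H$ be the least power of two above
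$$\tau J^2Q^2\big(\tau\omega(d+1)\big)^D.$$
This bounds $|Y|$ and every quantity that we multiply by a bit below. Also $H=O((J+D)\lambda)$. We apply Lemma B.1 in five stages.

1. Compute $\Lambda$, all $E_c$, and all $\Lambda x_i$. This takes $O(dH+J)$ neurons and depth $O(H)$.
2. Run the switch network on $\Lambda x$, with each bias $b$ replaced by $b\Lambda$. ReLU is positively homogeneous, so this yields all $\Lambda s_g$ with $n_0$ neurons. Form the products $s_gE_{c(g)}$ and then $U$, with $O(K+|G|\omega)$ neurons.
3. Apply $A_1(x),\dots,A_D(x)$ in turn. For the current vector $z$, form all vectors $x_iz$ and then the ternary combination $A_{\ell,0}z+\sum_iA_{\ell,i}(x_iz)$. Altogether this takes $O(|G|\omega dD)$ neurons and depth $O(D)$.
4. Form the $K$ values $s_g\mathbf u_g'^\top A(x)U$ and combine them into $Y$ by Lemma B.1(2). Add $Q\lceil\Lambda/Q\rceil$. This preserves the residues and gives an integer in $[0,4\Lambda)$. Extract its digits $Y_h$. This stage takes $O(K+H)$ neurons and depth $O(H)$.
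5. For each color in parallel, form $\sum_h(2^h\bmod p_c)Y_h$ by Lemma B.1(2), with $O(\lambda)$ neurons. This sum has $O(\lambda)$ bits. Extract them and reduce modulo $p_c$ by Boolean long division, with $O(\lambda^2)$ neurons.

Adding these costs proves the theorem. ∎

### B.4 Algorithm for unbounded fan-in

*Proof of Theorem 3.1.* A nonnegative integer $z$ is nonzero exactly when $z-\mathrm{ReLU}(z-1)=1$. So by Lemma 3.4, $B^{O(1)}$ neurons turn $Cy$ into the list $i_1,\dots,i_v$ of active inputs, padded with zeros.

Each of the $B^{O(1)}$ coordinates of $CF(y)$ is the sum of a subset of the gates. It therefore suffices to compute one such sum. Gates with no wires contribute a constant.

Put a gate in class $\mu\ge0$ if its fan-in lies in $(4^{\mu-1},4^\mu]$. There are $O(\log m)$ classes. Class $\mu$ has at most $4m/4^\mu$ gates, and is empty unless $4^\mu<4m$.

Let $b=\lceil\log m\rceil+4$. Hash indices by a random polynomial of degree less than $b$ over $\mathbb F_{2^b}$, so that the hash values are $b$-wise independent. A gate of class $\mu$ sorts its wires into $4^\mu$ buckets by the first $2\mu$ bits of the hash of their input.

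A given bucket receives $b$ or more wires with probability at most $1/b!\le1/(8m)$. There are at most $4m$ buckets over all gates. So we can fix a polynomial for which every bucket has fewer than $b$ wires.

Let $x$ consist of the bits of $i_1,\dots,i_v$ and of their hashes. It has $B^{O(1)}$ bits and costs $B^{O(1)}$ neurons.

Store each bucket as $b$ pairs (input, weight), padded with $(0,0)$. Each bit of the bucket selected by $i_h$ is a function of $2\mu$ bits of $x$. By Lemma B.2(2), it has a program of width $2^\mu$ and length $2\mu+1$.

The gate is a formula of size $B^{O(1)}$ in these bucket bits and the bits of $x$. The formula compares each $i_h$ with the stored inputs, selects the matching weight, adds the $v$ weights, and applies $\psi_j$. Here we use the standard fact that iterated addition has logarithmic-depth circuits, and hence polynomial-size formulas. By Lemma B.2(1), the gate has a program of width $\omega=2^\mu+B^{O(1)}$ and length $B^{O(1)}$.

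Apply Theorem B.3 to class $\mu$ with $\tau=\lceil2\sqrt m/2^\mu\rceil\ge2$. Each nonempty row is a group, has its own color, and is always on. Since $\tau\omega\le\sqrt m\,B^{O(1)}$, the cost is $\sqrt m\,\Gamma$. Finally, add the outputs over all rows and classes. ∎

### B.5 Algorithm for bounded influence

We use one arrangement twice. Suppose that at most $\tau^2$ items each have an input index as a *key*, and that no key is used more than $I$ times. Sort the items by key and fill a $\tau\times\tau$ array row by row. The *interval* of a nonempty row runs from its first key to its last.

If an index lies in the intervals of $u\ge2$ rows, those rows are consecutive, and the index is the key of at least $(u-2)\tau+2$ items. Hence
$$u<I/\tau+2. \tag{6}$$

*Proof of Theorem 3.2.* As before, decode the list of active inputs and consider the sum of one subset of the gates. We may assume that $f_j(0)=0$. The other gates can be complemented, summed separately, and subtracted from their number.

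For each position $h\le v$ and each pair $(i,j)$ such that $f_j$ depends on $y_i$, let $f_{h,i,j}$ be the conjunction of three conditions:

- $i_h=i$;
- $i$ is the least active input on which $f_j$ depends;
- $f_j(y)=1$.

Then $f_j=\sum_{h,i}f_{h,i,j}$. Since the fan-in is at most $B$, each $f_{h,i,j}$ is a formula of size $B^{O(1)}$ in the bits of the list.

Fix $h$. Arrange these at most $m$ formulas with key $i$ and $\tau=\lceil\max(\sqrt m,I/L)\rceil$. Make each nonempty row a group, and switch it on when its interval contains $i_h$. Rows that are off have sum zero. The switches cost $\tau B^{O(1)}$ neurons and depth $B^{O(1)}$.

By (6), the rows that are on form a run of at most $L+2$ consecutive rows. Color the rows cyclically with $L+2$ colors. Theorem B.3 now gives $\tau\Gamma$ neurons and depth $L\,B^{O(1)}$. Treat all positions $h$ and all output coordinates in parallel. ∎

### B.6 Algorithm without inhibition

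*Proof of Theorem 3.3.* We use AND and OR gates of unbounded fan-in, which are threshold neurons with 0/1 weights. The circuit is a variant of Willshaw's associative memory [30].

Let $x$ be the indicator of the support of $Cy$. By Lemma 3.4, each gate of $F$ is an AND of bits of $x$. Each output bit is the OR of a subset of the gates, so it suffices to compute one such OR.

Arrange these gates as in Section B.5, keyed by their least input, with $\tau=\lceil\max(\sqrt m,I)\rceil$. Write $f_{a,t}$ for the gate in cell $(a,t)$.

Let $s_a=1$, and call row $a$ *on*, when its interval contains an active input. An interval is a union of $O(\beta)$ dyadic blocks, so $s_a$ is an OR of $O(\beta)$ ANDs. Every row containing a true gate is on. By (6), at most $2v$ rows are on.

Let $\mathcal K$ be the family of residue classes of row numbers modulo the first $2v\beta$ primes. As in Lemma 3.4, each row that is on is the only such row in some class. For $k\in\mathcal K$ and each column $t$, compute
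$$z_{k,t}=\bigwedge_b\Big(x_b\vee\bigvee\{s_a:a\in k,\ f_{a,t}\text{ exists and does not use }x_b\}\Big).$$

Suppose that $a\in k$ is on and $f_{a,t}$ exists. Then $z_{k,t}\ge f_{a,t}$, with equality when $a$ is the only row of $k$ that is on. The OR of row $a$ is therefore
$$s_a\wedge\bigwedge_{k\ni a}\ \bigvee_{t:\,f_{a,t}\text{ exists}}z_{k,t}.$$
Take the OR of these values over $a$. The circuit has constant depth and $\tau B^{O(1)}$ gates. ∎

## C Generalizing the constructions

### C.1 Many readouts of dense features

**Theorem C.1.** *Let $f_1,\dots,f_m$ be formulas of size at most $B$ on $d\le B$ bits, partitioned into $k$ classes. A ternary network with $\sqrt m\,\Gamma+O(kd\log^2m)$ neurons computes the sum of every class on all $2^d$ inputs.*

*Proof.* Take $\tau=\lceil\sqrt m\rceil$ and fill the array row by row, one class after another. The groups are the nonempty intersections of rows with classes, of which there are at most $\tau+k$. Give each its own color and switch all of them on.

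By Lemma B.2, we can take $\omega,D=O(B)$, so $\lambda=O(\log m)$. Apply Theorem B.3 and add the group sums within each class. ∎

The cost of each additional readout does not grow with the size of the formulas. We use this to compress a single large formula.

### C.2 Formulas of any depth

**Corollary C.2.** *There is an absolute constant $c>0$ such that every Boolean formula of size $S$ on at most $S^c$ variables is computed by a ternary network with $O(S^{1-c})$ neurons.*

*Proof.* Let $B=\lceil S^{3c}\rceil$, and view the formula as a binary tree. Repeatedly remove a lowest subtree with at least $B$ remaining nodes, and mark its root. Also mark the root of the formula and all lowest common ancestors of marked nodes.

Cutting above each marked node leaves $O(S/B)$ pieces of size $O(B)$. Each piece is fed by at most two other pieces. Fix those two feeds in all four ways.

Theorem C.1, with every resulting formula in its own class, evaluates all of them with
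$$S^{1/2+O(\sqrt c)}+O(S^{1-2c}\log^2S)$$
neurons. A further $O(1)$ neurons per piece select the correct values, working from the leaves to the root. For small enough $c$, the total is $O(S^{1-c})$. ∎
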